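\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ut}{\underline{t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title[Optimal approximation to Deep Q-Network]{The Optimal Rate of Approximation to Deep Q-Network by Stochastic Delay Differential Equations}
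\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lu and Mo compared the weights of the Deep Q-Network (DQN) with the solution of a stochastic delay differential equation (SDDE). Their Wasserstein-1 bound needs injected Gaussian noise, is of order $\eta^{1/4}$ in the step size $\eta$ at a fixed noise level, and has a constant that depends on the number of iterations. We prove that, during $O(1/\eta)$ iterations, every Wasserstein-$p$ distance between the two is at most $C\eta\sqrt d$, where $d$ is the number of weights. The constant does not depend on the target update period, the initial law or the level of the injected noise. That noise may be absent, and the gradient noise may be degenerate. Examples show that the order $\eta\sqrt d$ is optimal. The proof combines a dyadic coupling of the replayed samples with a sewing argument.
\end{abstract}

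\maketitle

\section{Introduction}
In reinforcement learning, an agent looks for a good policy by interacting with its environment. Q-learning \cite{WD} does this by estimating the optimal action-value function. The Deep Q-Network (DQN) \cite{Mnih} represents that function by a neural network and adds two devices. Experience replay draws the training data from a buffer, and a target network, refreshed every $m$ steps, supplies the regression targets.

Lu and Mo \cite{LM} proposed a stochastic delay differential equation (SDDE) as a continuous model of DQN, in which the target network becomes the delay. Let $\theta_T$ be the weights after $T$ steps of size $\eta$, let $\delta$ be the level of a Gaussian noise injected into the iteration, and let $X$ solve the SDDE. For small $\eta$ and $\eta\le\delta\le1$, their Theorem 3.1 states
\begin{equation}\label{e:LM}
W_1\big(\Law(X_{T\eta}),\Law(\theta_T)\big)\le C_{T,m,d}\,(\eta\delta)^{1/2}\Big(1+|\ln\eta|+\frac{\delta}{\eta^{1/4}}\Big)\big(1+\E|\theta_0|^4\big)^{7/4}.
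\end{equation}
The constant depends on $T$ and $m$, whereas the drift needs about $1/\eta$ steps to move the weights by a fixed amount. The condition $\delta\ge\eta$ also excludes the usual algorithm, which has $\delta=0$.

In this paper we replace the right hand side of \eqref{e:LM} by $C\eta\sqrt d$. The new bound holds in every $W_p$, for bounded $T\eta$, and uniformly in $m\ge1$ and $\delta\in[0,1]$. We also show that it is the exact worst-case order.

There are three obstacles. The maximum over actions makes the drift only Lipschitz in the target weights, so the dynamics cannot be linearised. For $\delta=0$ the covariance of the noise may be singular and may change along the trajectory, so the semigroup need not smooth. Finally, a random walk of length $T$ cannot in general be coupled with a Gaussian one with uniform error $o(\ln T)$, so a direct use of strong approximation loses a logarithm.

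\subsection{Literature review and motivations}
Diffusion models of stochastic gradient algorithms were studied with smooth test functions in \cite{LTE}. For stochastic gradient Langevin dynamics, which has a nondegenerate injected noise, first order Wasserstein bounds are proved in \cite{LW,PW}. The approach of \cite{LM} goes back to the work \cite{CLX} on variance reduced Langevin dynamics. For variance reduced gradient descent without injected noise, \cite{ZTD} obtains order one for test functions with two bounded derivatives, when $m\eta\ge1$.

Sharp Gaussian approximations are known for the stationary law of stochastic gradient descent \cite{Seo}. They are also known for stochastic approximation with a linearisable mean field and nondegenerate noise \cite{ZX}. Steady states of nonsmooth contractive recursions are studied by block couplings in \cite{ZHCX}. We know of no earlier first order Wasserstein bound for the SDDE of DQN.

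For sums of bounded i.i.d.\ vectors, Zhai \cite{Zhai} found the $W_2$ rate $\sqrt{d/n}$ up to a logarithm, with a lattice example that we adapt for our lower bound. The logarithm was reduced in \cite{EMZ} and removed in \cite{FSWW}; see \cite{Ruan} for Hilbert spaces. We need a conditional version for function-valued summands, and prove it in Lemma \ref{l:iid}.

Several of our tools are borrowed. The dyadic scheme is that of Koml\'os, Major and Tusn\'ady \cite{KMT}, and exchangeability of the increments is used for strong embeddings in \cite{Cha}. Summing errors as martingales, one generation at a time, is the idea of L\^e's stochastic sewing lemma \cite{Le}, which \cite{BL} combines with quantitative central limit theorems. The interpolation and Hermite expansion in Appendix \ref{a:coupling} follow Bonis \cite{Bonis}. The step that avoids the logarithm is in Proposition \ref{p:sewing}. There the \emph{mean} of the coupling error is bounded through marginal laws alone, so it does not accumulate over the generations.

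\subsection{Notations and organization}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For a random vector, $\|Z\|_p=(\E|Z|^p)^{1/p}$. The distance $W_p(\mu,\mu')$ is the infimum of $\|Z-Z'\|_p$ over couplings of $\mu$ and $\mu'$, and $W_p(Z,Z')$ means $W_p(\Law(Z),\Law(Z'))$.

Section \ref{s:setting} describes the algorithm and Section \ref{s:main} states the results. Section \ref{s:proof} proves the upper bound from several lemmas. These lemmas and the lower bounds are proved in the appendices.

\section{Background and setting}\label{s:setting}
Consider a Markov decision process with state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $\gamma\in(0,1)$. As in \cite{Fan,LM}, replay is modelled by i.i.d.\ transitions $(s_n,a_n,s_n')$, and we use one transition per step.

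\begin{assumption}\label{a:1}
The reward is $r_n=R(s_n,a_n)+V(s_n,a_n)\varepsilon_n$, where $R,V$ are measurable and bounded by $K$. The $\varepsilon_n$ are i.i.d.\ standard normal and independent of the transitions.
\end{assumption}

\begin{assumption}\label{a:2}
The network $Q(s,a;\theta)$ is measurable and is $C^3$ in $\theta\in\R^d$, with $|Q|\le K$ and $\|\nabla_\theta^jQ\|\le K$ for $j=1,2,3$.
\end{assumption}

Both follow from the assumptions of \cite{LM}, where four derivatives are required. For $\omega=(s,a,s',\varepsilon)$ put $Q_{\max}(s';y)=\max_{a'}Q(s',a';y)$ and
\[
g(\omega;x,y)=\big[Q(s,a;x)-R(s,a)-V(s,a)\varepsilon-\gamma Q_{\max}(s';y)\big]\nabla Q(s,a;x).
\]
With $\kappa(n)=m\lfloor n/m\rfloor$, the DQN iteration is
\begin{equation}\label{e:dqn}
\theta_{n+1}=\theta_n-\eta\,g(\omega_n;\theta_n,\theta_{\kappa(n)})+\sqrt{\eta\delta}\,w_n .
\end{equation}
Here the $w_n$ are i.i.d.\ $\cN(0,\Id)$, and $\theta_0$, $(\omega_n)$, $(w_n)$ are independent.

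\begin{remark}
This is the algorithm \cite[(2.3)]{LM}. When it is rewritten in \cite[(3.1)]{LM}, the reward noise becomes a diagonal matrix acting on the injected Gaussian vector. We keep the reward noise scalar and independent of $w_n$. This is the version whose covariance appears in the SDDE of \cite{LM}.
\end{remark}

\section{Main Result}\label{s:main}
Define the drift, the sampling noise and its covariance by
\[
b(x,y)=\E g(\omega;x,y),\qquad \xi(\omega;x,y)=b(x,y)-g(\omega;x,y),\qquad \Gamma(x,y)=\E[\xi\xi^\top].
\]
In the notation of \cite{LM}, $\Gamma=\Sigma+\bar\beta$. With $\ut=m\eta\lfloor t/(m\eta)\rfloor$, their SDDE reads
\begin{equation}\label{e:sdde}
\dd X_t=-b(X_t,X_{\ut})\,\dd t+\big(\eta\Gamma(X_t,X_{\ut})+\delta\,\Id\big)^{1/2}\dd B_t,\qquad X_0=\theta_0 .
\end{equation}
By Lemma \ref{l:coef} below its coefficients are Lipschitz, also for $\delta=0$. Solving it period by period gives a unique strong solution.

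\begin{theorem}\label{t:main}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $1\le p<\infty$ and $\tau>0$. There is a constant $C_{K,p,\tau}$ such that, for all $d,m\ge1$, $\eta\in(0,1]$, $\delta\in[0,1]$, every law of $\theta_0$ and every integer $0\le T\le\tau/\eta$,
\[
W_p\big(\Law(X_{T\eta}),\Law(\theta_T)\big)\le C_{K,p,\tau}\,\eta\sqrt d .
\]
\end{theorem}

\begin{theorem}\label{t:lower}
There are absolute constants $K,c>0$ with the following properties. Let $\gamma=1/2$, $\eta\in(0,1]$ and $T=\lfloor1/\eta\rfloor$.
\begin{itemize}
\item[(i)] For every $d$ there are a model satisfying Assumptions \ref{a:1} and \ref{a:2} and an initial point such that $W_1(X_{T\eta},\theta_T)\ge c\eta$ for all $m\ge1$ and $\delta\in[0,1]$.
\item[(ii)] For every $d\le1/\eta$ there are such a model and an initial point with $W_1(X_{T\eta},\theta_T)\ge c\eta\sqrt d$ for $m=1$ and $\delta=0$.
\end{itemize}
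\end{theorem}

\begin{remark}
Taking $p=1$ and $\tau=T$ in Theorem \ref{t:main} recovers \eqref{e:LM}, whose right hand side is never of smaller order than $\eta|\ln\eta|$. For $\tau=1$ and $d\le1/\eta$, the two theorems show that the worst error over models, $m$ and $\delta$ is of order exactly $\eta\sqrt d$. For $\delta=0$ the random fluctuations of $\theta_T$ have scale $\sqrt\eta$. The SDDE therefore describes their law with error $O(\sqrt{\eta d})$ on that scale.
\end{remark}

\section{Primary lemmas and the proof of the main theorem}\label{s:proof}
We first reduce the problem to a recursion with independent additive inputs. Subsection \ref{ss:sewing} shows that these inputs can be replaced by Gaussian ones if suitable hybrid inputs exist. Subsection \ref{ss:hybrid} constructs the hybrids.

Since $W_p$ increases with $p$ and $W_p^p$ is convex, we may assume that $p\ge2$, $\tau\ge1$ and $\theta_0$ is deterministic. Constants $C$ depend only on $K,p,\tau$. For martingale differences in a Hilbert space we use
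\begin{equation}\label{e:burk}
\Big\|\sum_i\Delta_i\Big\|_p\le C_p\Big(\sum_i\|\Delta_i\|_p^2\Big)^{1/2},
\end{equation}
its analogue for It\^o integrals, and Rosenthal's inequality. Their constants are dimension free \cite{Pin}. Optimal couplings of conditional laws are chosen measurably \cite[Corollary 5.22]{Vil}. The next three lemmas are proved in Appendix \ref{a:reduction}.

\begin{lemma}\label{l:coef}
We have $\xi=\alpha+\varepsilon\beta$, where $\alpha,\beta$ depend only on $(s,a,s';x,y)$. The functions $\alpha,\beta,b$ and $\nabla_xb$ are bounded by $C$ and are $C$-Lipschitz in $(x,y)$. Moreover $\|\Gamma^{1/2}\|_{\HS}\le C$, and $(\Gamma+c\,\Id)^{1/2}$ is $C$-Lipschitz for $\|\cdot\|_{\HS}$ for every $c\ge0$.
\end{lemma}

Let $\lambda=\min\{1,\delta/\eta\}$. Take independent Brownian motions $B^0,B^1,B^2$, independent of the samples, and write $\Delta_kB=B_{(k+1)\eta}-B_{k\eta}$. Put $\widetilde B=\sqrt{\lambda\eta}\,B^1+\sqrt{\delta-\lambda\eta}\,B^2$. By uniqueness in law we may suppose that $\sqrt{\eta\delta}\,w_k=\Delta_k\widetilde B$ and
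\[
\dd X_t=-b(X_t,X_{\ut})\,\dd t+\sqrt\eta\,\Gamma^{1/2}(X_t,X_{\ut})\,\dd B^0_t+\dd\widetilde B_t .
\]
Define a reference sequence by $Y_0=\theta_0$ and
\[
Y_{k+1}=Y_k-\eta b(Y_k,Y_{\kappa(k)})+\sqrt{\delta-\lambda\eta}\,\Delta_kB^2 .
\]
With $\zeta_k=\eta^{-1/2}\Delta_kB^1$, define the true and the Gaussian inputs by
\[
\chi_k=\xi(\omega_k;Y_k,Y_{\kappa(k)})+\sqrt\lambda\,\zeta_k,\qquad
\hat\chi_k=\eta^{-1/2}\Gamma^{1/2}(Y_k,Y_{\kappa(k)})\Delta_kB^0+\sqrt\lambda\,\zeta_k .
\]
For an input sequence $h$, let $z_k(h)$ be the solution with $z_0=0$ of
\begin{equation}\label{e:rec}
z_{k+1}=z_k+\eta f_k(z_k,z_{\kappa(k)})+h_k,
\end{equation}
where $f_k(x,y)=\eta^{-1}[b(Y_k,Y_{\kappa(k)})-b(Y_k+\eta x,Y_{\kappa(k)}+\eta y)]$.

\begin{lemma}\label{l:reduce}
We have
\[
\|\theta_T-Y_T-\eta z_T(\chi)\|_p+\|X_{T\eta}-Y_T-\eta z_T(\hat\chi)\|_p\le C\eta\sqrt{1+\lambda d}.
\]
\end{lemma}

\emph{In the rest of this section we condition on $B^2$.} Then the $f_k$ are deterministic $C$-Lipschitz functions, and the $\chi_k$ are independent and centred. The $\hat\chi_k$ are independent centred Gaussian vectors with the same covariances.

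A \emph{period} is an interval of integers $[km,(k+1)m)$. An interval of integers $I=[u,v)\subset[0,T)$ is \emph{admissible} if $m$ divides $u$ or if $I$ lies in one period. An admissible $I$ with $|I|\ge2$ is split into admissible \emph{children} $I_1,I_2$ as follows. If $I$ meets $q\ge2$ periods, then $I_1$ consists of the first $\lfloor q/2\rfloor$ of them. Otherwise $I_1$ consists of the first $\lfloor|I|/2\rfloor$ points of $I$.

\begin{lemma}\label{l:tree}
(i) A descendant $J$ of $I$ in generation $j$ with $|J|\ge2$ satisfies $|J|\le2^{2-j}|I|$.

(ii) Let $\tau_0>0$ and $n\le T$. Then $[0,n)$ can be partitioned into at most $1+4\tau/\tau_0$ admissible intervals of length at most $\max\{1,\tau_0/\eta\}$, in such a way that $\kappa(u)$ is a left endpoint whenever $u$ is.
\end{lemma}

\subsection{Approximation by hybrid inputs}\label{ss:sewing}
For a sequence $h$ on $I=[u,v)$ put $|h|_*=\max_{n\le v}|\sum_{u\le k<n}h_k|$. Let $\upsilon_J$, for admissible $J$, be uniform variables, independent of each other and of everything else.

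\begin{proposition}\label{p:sewing}
Let $M>0$. Suppose that every admissible $I$ carries a centred random sequence $H^I=(H^I_k)_{k\in I}$ with the following properties.
\begin{itemize}
\item[(H1)] $H^I$ is a function of $(\omega_k,\zeta_k)_{k\in I}$ and $(\upsilon_J)_{J\subset I}$, and $H^{\{k\}}_k=\chi_k$.
\item[(H2)] If $|I|\ge2$, the difference $E$ between $H^I$ and the concatenation $(H^{I_1},H^{I_2})$ satisfies $\big\||E|_*\big\|_p\le M$ and $\|\sum_{k\in I}E_k\|_p\le M\eta|I|$.
\item[(H3)] $H^I$ can be coupled with $(\hat\chi_k)_{k\in I}$ so that $\big\||H^I-\hat\chi|_*\big\|_p\le M$.
\end{itemize}
Then $W_p(z_T(\chi),z_T(\hat\chi))\le CM$.
\end{proposition}

\begin{proof}
A \emph{state} at time $u$ is a value $\bx=(x,y)$ of $(z_u,z_{\kappa(u)})$; thus $y=x$ if $m$ divides $u$. Let $z_n(\bx,h)$ solve \eqref{e:rec} on $I=[u,v)$ from this state. For two solutions $z,z'$ put $\varrho=|\bx-\bx'|+|h-h'|_*$. Gronwall's inequality gives
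\begin{equation}\label{e:stab}
\max_{u\le n\le v}|z_n-z_n'|\le C\varrho,\qquad
\Big|z_v-z_v'-(x-x')-\sum_{k\in I}(h_k-h_k')\Big|\le C\eta|I|\varrho .
\end{equation}
Let $\tau_0>0$; the constants in Steps 1 and 2 do not depend on it. Call an admissible interval \emph{short} if its length is at most $\max\{1,\tau_0/\eta\}$. Set
\[
D_I(\bx)=z_v(\bx,\chi)-z_v(\bx,H^I),\qquad a=\sup\{\|D_I(\bx)\|_p: I\text{ short},\ \bx\text{ a state}\}.
\]
By \eqref{e:stab}, $a<\infty$. By (H3) and \eqref{e:stab}, for short $I$,
\begin{equation}\label{e:short}
W_p\big(z_v(\bx,\chi),z_v(\bx',\hat\chi)\big)\le a+CM+C|\bx-\bx'| .
\end{equation}

\emph{Step 1: the mean.} Let $I=[u,v)$ be short and $n\in I$. The states at time $n$ reached from $\bx$ with inputs $\chi$ and $\hat\chi$ are within $C(a+M)$ in $W_p$. To see this, apply \eqref{e:short} on $[u,n)$ if $\kappa(n)\le u$. Otherwise apply it successively on $[u,\kappa(n))$ and $[\kappa(n),n)$. Each of these intervals is empty or short.

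By (H3) and \eqref{e:stab}, the same bound holds with $H^I$ in place of $\hat\chi$. Hence the expectations of $f_n(z_n,z_{\kappa(n)})$ under the inputs $\chi$ and $H^I$ differ by at most $C(a+M)$. Both inputs are centred, so summing \eqref{e:rec} yields
\begin{equation}\label{e:mean}
|\E D_I(\bx)|\le C\eta|I|(a+M).
\end{equation}

\emph{Step 2: the fluctuation.} Fix a short $I$ with $|I|\ge2$ and a state $\bx$. Let $\bz_n$ be the states obtained from $\bx$ with input $\chi$. Let $\cF_n$ be generated by $(\omega_k,\zeta_k)_{k<n}$ and $(\upsilon_J)_{J\subset[0,n)}$. For $J=[u,v)$ equal to $I$ or to a descendant of $I$, write $D_J=D_J(\bz_u)$ and $\widetilde D_J=D_J-\E[D_J|\cF_u]$. By (H1), the random map $D_J(\cdot)$ is independent of $\cF_u$. Thus $\|D_J\|_p\le a$, and \eqref{e:mean} for $J$ bounds $\E[D_J|\cF_u]$.

Suppose that $J$ is split at $w$, and let $\bz_w'$ be the state reached from $\bz_u$ with input $H^{J_1}$. Either $m$ divides $w$, or the target coordinates of $\bz_w$ and $\bz_w'$ coincide. In both cases $|\bz_w-\bz_w'|\le2|D_{J_1}|$. Now
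\begin{align*}
D_J=D_{J_2}&+\big[z_v(\bz_w,H^{J_2})-z_v(\bz_w',H^{J_2})\big]\\
&+\big[z_v(\bz_u,(H^{J_1},H^{J_2}))-z_v(\bz_u,H^J)\big].
\end{align*}
By \eqref{e:stab}, the first bracket differs from $D_{J_1}$ by at most $C\eta|J||D_{J_1}|$. By \eqref{e:stab} and (H2), the second has $L^p$ norm at most $C\eta|J|M$. Using also \eqref{e:mean}, we see that $\Delta_J=\widetilde D_J-\widetilde D_{J_1}-\widetilde D_{J_2}$ satisfies
\[
\|\Delta_J\|_p\le C\eta|J|(a+M).
\]
The variable $\Delta_J$ is $\cF_v$-measurable and $\E[\Delta_J|\cF_u]=0$. So the $\Delta_J$ of one generation are martingale differences. Since $D_J=0$ for singletons, $\widetilde D_I$ is the sum of all $\Delta_J$ with $|J|\ge2$. By Lemma \ref{l:tree}(i), these $J$ satisfy $\sum|J|^2\le2^{2-j}|I|^2$ in generation $j$. Therefore \eqref{e:burk} and \eqref{e:mean} give
\[
\|D_I\|_p\le C\eta|I|(a+M)\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le C_0\tau_0(a+M).
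\]
We choose $\tau_0=1/(2C_0)$ and obtain $a\le M$.

\emph{Step 3: concatenation.} Partition $[0,T)$ as in Lemma \ref{l:tree}(ii). On each interval in turn use the coupling \eqref{e:short}, conditionally on the past. The state at a left endpoint involves only values at endpoints. Hence the $L^p$ errors $e_i$ at successive endpoints satisfy $e_0=0$ and $e_{i+1}\le CM+C\max_{l\le i}e_l$. There are at most $C$ intervals, and the result follows.
\end{proof}

\subsection{Construction of the hybrid inputs}\label{ss:hybrid}
We apply one dyadic construction to vectors $\Xi_k$ chosen according to the noise level. In both cases $S_I=\sum_{k\in I}\Xi_k$.

If $\delta>\eta$, let $\Xi_k=\chi_k$ and $\Lambda_k^I=\Cov(\Xi_k)\Cov(S_I)^{-1}$. Here $\lambda=1$, so
\begin{equation}\label{e:ell}
|I|\,\Id\preceq\Cov(S_I)\preceq C|I|\,\Id .
\end{equation}

If $\delta\le\eta$, we record the noise that the sample $\omega_k$ would have produced at every time:
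\[
\Xi_k=\big(\xi(\omega_k;Y_n,Y_{\kappa(n)})\big)_{0\le n<T}\in(\R^d)^T,\qquad \Lambda_k^I=|I|^{-1}\Id .
\]
These vectors are i.i.d. In this case $|Y_{n+1}-Y_n|\le C\eta$. Put $\vartheta(n)=n+\kappa(n)$. By Lemma \ref{l:coef}, $\Xi_k=\alpha_k+\varepsilon_k\beta_k$ with $\alpha_k,\beta_k$ in the set
\[
\mathcal K=\big\{e\in(\R^d)^T: |e(n)|\le C,\ |e(n)-e(n')|\le C\eta|\vartheta(n)-\vartheta(n')|\text{ for all }n,n'\big\}.
\]

In both cases put $U_I=S_{I_1}-\sum_{k\in I_1}\Lambda_k^IS_I$. A hat denotes the same object built from independent centred Gaussian vectors $\hat\Xi_k$ with the covariances of the $\Xi_k$. The Gaussian bridge $(\hat\Xi_k-\Lambda^I_k\hat S_I)_{k\in I}$ is independent of $\hat S_I$, and so is $\hat U_I$. The following lemmas are proved in Appendix \ref{a:coupling}.

\begin{lemma}\label{l:elliptic}
Let $\delta>\eta$. Then $W_p(S_I,\hat S_I)\le C$. If $|I|\ge2$, there is a vector $G$ with the law of $\hat U_I$, independent of $S_I$, such that $\|U_I-G\|_p\le C$.
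\end{lemma}

\begin{lemma}\label{l:iid}
Let $\pi=(\pi_j)_{j\ge0}$ be a linear map from a finite dimensional space to a finite orthogonal sum of Euclidean spaces $\mathsf H_j$ with $\dim\mathsf H_j\le2^jd$. Let $\Xi_k=\alpha_k+\varepsilon_k\beta_k$ be centred, where the triples $(\alpha_k,\beta_k,\varepsilon_k)$ are i.i.d.\ and $\varepsilon_k$ is standard normal and independent of $(\alpha_k,\beta_k)$. Suppose that $|\pi_j\alpha_k|,|\pi_j\beta_k|\le2^{-4j/3}$ for all $j$.

For finite sets $A\subset I$ put $U(A)=S_A-\frac{|A|}{|I|}S_I$. Then there is a centred Gaussian vector $G$ with the covariance of $U(A)$, independent of $S_I$, such that
\[
\|\pi(U(A)-G)\|_p\le C_p\sqrt d .
\]
Moreover, $S_A$ and $\hat S_A$ can be coupled so that $\|\pi(S_A-\hat S_A)\|_p\le C_p\sqrt d$.
\end{lemma}

\begin{lemma}\label{l:haar}
For every admissible $I$ there is a linear map $\pi^I$ on $(\R^d)^T$, of the form in Lemma \ref{l:iid}, such that $|\pi^I_je|\le C2^{-4j/3}$ for $e\in\mathcal K$, and $|(e(k))_{k\in I}|_*\le C|I|\,|\pi^Ie|$ for all $e$.
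\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
For each admissible $I$ with $|I|\ge2$ we choose a vector $G_I$ with the law of $\hat U_I$, independent of $S_I$. If $\delta>\eta$, we take it from Lemma \ref{l:elliptic}. If $\delta\le\eta$, let $\pi$ consist of $\pi^{I_1}$, $\pi^{I_2}$ and the following additional component at level $j=0$:
\begin{equation}\label{e:extra}
e\longmapsto\frac1{\eta|I|}\Big(\frac1{|I_1|}\sum_{k\in I_1}e(k)-\frac1{|I_2|}\sum_{k\in I_2}e(k)\Big).
\end{equation}
This component is bounded by $C$ on $\mathcal K$, because $\vartheta$ varies by less than $2|I|$ on an admissible $I$. We apply Lemma \ref{l:iid} to $\pi/C$, with $3d$ in place of $d$ and $A=I_1$. It gives $G_I$ with $\|\pi(U_I-G_I)\|_p\le C\sqrt d$. In both cases, by sampling from a conditional law, we realise $G_I$ as a function of $(S_{I_1},S_{I_2},\upsilon_I)$.

Define $\mathcal H^{\{k\}}_k=\Xi_k$ and, recursively,
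\begin{equation}\label{e:hyb}
\mathcal H^I_k=\begin{cases}\mathcal H^{I_1}_k+\Lambda^{I_1}_k(G_I-U_I),&k\in I_1,\\ \mathcal H^{I_2}_k-\Lambda^{I_2}_k(G_I-U_I),&k\in I_2.\end{cases}
\end{equation}
We claim that $\mathfrak b^I=(\mathcal H^I_k-\Lambda_k^IS_I)_{k\in I}$ is independent of $S_I$ and has the law of the Gaussian bridge. Since $\Lambda_k^{I_i}\sum_{l\in I_i}\Lambda^I_l=\Lambda_k^I$ for $i=1,2$, we have
\[
\mathfrak b_k^I=\mathfrak b_k^{I_1}+\Lambda_k^{I_1}G_I\quad(k\in I_1),\qquad
\mathfrak b_k^I=\mathfrak b_k^{I_2}-\Lambda_k^{I_2}G_I\quad(k\in I_2).
\]
By the induction hypothesis, $\mathfrak b^{I_1},\mathfrak b^{I_2},S_{I_1},S_{I_2},\upsilon_I$ are independent. Hence so are $\mathfrak b^{I_1},\mathfrak b^{I_2},G_I,S_I$. The Gaussian bridges satisfy the same recursion with $\hat U_I$ in place of $G_I$, and $\hat U_I$ is independent of the bridges of the two children. This proves the claim.

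Given a coupling of $S_I$ and $\hat S_I$, take it independent of $\mathfrak b^I$ and set $\hat\Xi_k=\mathfrak b^I_k+\Lambda^I_k\hat S_I$. By the claim, this couples $\mathcal H^I$ with $\hat\Xi$, and
\begin{equation}\label{e:top}
\mathcal H^I_k-\hat\Xi_k=\Lambda_k^I(S_I-\hat S_I).
\end{equation}

If $\delta>\eta$, take $H^I=\mathcal H^I$. The corrections in \eqref{e:hyb} sum to zero over $I$. By \eqref{e:ell}, the partial sums over $k$ of the matrices $\Lambda^J_k$ have norm at most $C$. Thus Lemma \ref{l:elliptic}, \eqref{e:hyb} and \eqref{e:top} give (H2) and (H3) with $M=C$.

If $\delta\le\eta$, take $H^I_k=\mathcal H^I_k(k)+\sqrt\lambda\,\zeta_k$. With $e=G_I-U_I$, the difference in (H2) is $E_k=e(k)/|I_1|$ on $I_1$ and $E_k=-e(k)/|I_2|$ on $I_2$. Lemma \ref{l:haar} gives $|E|_*\le C|\pi e|$, and \eqref{e:extra} gives $|\sum_kE_k|\le\eta|I||\pi e|$. So (H2) holds with $M=C\sqrt d$. The sequence $\hat\Xi_k(k)+\sqrt\lambda\,\zeta_k$ has the law of $\hat\chi$. Hence (H3) follows from \eqref{e:top}, Lemma \ref{l:haar} and the last assertion of Lemma \ref{l:iid} for $\pi^I/C$.

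In both cases $H^I$ is centred and satisfies (H1). Proposition \ref{p:sewing} now gives
\[
W_p\big(Y_T+\eta z_T(\chi),\,Y_T+\eta z_T(\hat\chi)\big)\le C\eta\sqrt d
\]
conditionally on $B^2$, and hence unconditionally. Lemma \ref{l:reduce} completes the proof.
\end{proof}

\section{Conclusion}
The SDDE of \cite{LM} approximates DQN with optimal worst-case error $\eta\sqrt d$ on every bounded interval of continuous time. Neither injected noise nor a slowly updated target is needed. When no noise is injected, the exchangeability of the replayed samples takes the place of ellipticity in the proof. Our constant grows with $\tau$, and we keep the i.i.d.\ model of replay. Bounds that are uniform in time, and buffers that evolve with the policy, are not treated here.

\appendix
\section{Proof of Lemmas \ref{l:coef}--\ref{l:tree}}\label{a:reduction}

\subsection{Proof of Lemma \ref{l:coef}}
We have $\beta=V\nabla Q$, $\alpha=b+(R+\gamma Q_{\max}-Q)\nabla Q$ and
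\begin{equation}\label{e:A}
\mathsf A(x,y):=\nabla_xb(x,y)=\E\big[\nabla Q\nabla Q^\top+(Q-R-\gamma Q_{\max}(s';y))\nabla^2Q\big],
\end{equation}
where $Q$ is evaluated at $(s,a;x)$. The function $Q_{\max}$ is bounded by $K$ and is $K$-Lipschitz in $y$. This gives the assertions on $\alpha,\beta,b,\nabla_xb$, and also $\tr\Gamma\le C$.

The operator $O_{x,y}:\R^d\to L^2(\mathbb P)\oplus\R^d$, $v\mapsto(\langle v,\xi(\cdot;x,y)\rangle,\sqrt c\,v)$, satisfies $O_{x,y}^*O_{x,y}=\Gamma(x,y)+c\,\Id$. It is $C$-Lipschitz in $(x,y)$ for the Hilbert--Schmidt norm. The last assertion follows from the Araki--Yamagami inequality \cite{AY},
\[
\|(O_1^*O_1)^{1/2}-(O_2^*O_2)^{1/2}\|_{\HS}\le\sqrt2\,\|O_1-O_2\|_{\HS}.
\]

\subsection{Proof of Lemma \ref{l:tree}}
(i) If $I$ lies in one period, then $|J|\le\lceil2^{-j}|I|\rceil$. Otherwise $I$ meets $q$ periods, with $2^{i-1}<q\le2^i$ for some $i\ge1$. Then $|J|\le\lceil2^{i-j}m\rceil$ and $2^im\le2(q-1)m<2|I|$. It remains to use $\lceil x\rceil\le2x$ for $x\ge1$.

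(ii) Let $n_0=\max\{1,\lfloor\tau_0/\eta\rfloor\}\ge\tau_0/(2\eta)$. If $m\le n_0$, cut at the multiples of $m\lfloor n_0/m\rfloor\ge n_0/2$. Otherwise cut at the multiples of $m$ and of $n_0$. There are at most $2n/n_0\le4\tau/\tau_0$ interior cuts.

\subsection{Proof of Lemma \ref{l:reduce}}
Put $\nu=\sqrt{1+\lambda d}$ and $t'=\eta\lfloor t/\eta\rfloor$. Lemma \ref{l:coef} gives
\begin{equation}\label{e:inc}
\|X_t-X_{t'}\|_p\le C(\eta+\sqrt{\eta\delta d}).
\end{equation}
Steps 1 and 2 show that, for $n\le T$,
\begin{equation}\label{e:rho}
\|\rho_n\|_p\le C\eta\nu,\qquad\text{where}\quad\rho_n=\int_0^{n\eta}\big[b(X_t,X_{\ut})-b(X_{t'},X_{\ut})\big]\dd t .
\end{equation}
For $\delta\le\eta$ this is immediate from \eqref{e:inc}, so in these two steps $\delta>\eta$.

\emph{Step 1: reduction to a divergence term.} Let $\bar X$ solve $\dd\bar X_t=-b(\bar X_t,\bar X_{\ut})\dd t+\dd\widetilde B_t$ from $\theta_0$, and define $\bar\rho_n$ with $\bar X$ in place of $X$. Then $\|X_t-\bar X_t\|_{2p}\le C\sqrt\eta$, and the increments of $X$ and $\bar X$ over $[t',t]$ differ by at most $C\eta$ in $L^p$. Also \eqref{e:inc} holds for $\bar X$ in $L^{2p}$. Since $\nabla_xb$ is bounded and Lipschitz,
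\[
|b(x+h,y)-b(x,y)-b(\bar x+\bar h,\bar y)+b(\bar x,\bar y)|\le C|h-\bar h|+C|\bar h|(|x-\bar x|+|y-\bar y|).
\]
Hence $\|\rho_n-\bar\rho_n\|_p\le C\eta\sqrt d$. With $w(t)=t'+\eta-t\in[0,\eta]$, It\^o's formula in $x$ gives
\begin{equation}\label{e:ito}
\bar\rho_n=\int_0^{n\eta}w(t)\,\mathsf A(\bar X_t,\bar X_{\ut})\,\dd\bar X_t+\frac12\int_0^{n\eta}\mathcal J_t\,\dd t,\qquad \mathcal J_t=\delta w(t)\dv_x\mathsf A(\bar X_t,\bar X_{\ut}).
\end{equation}
The divergence is taken row by row. The first integral has $L^p$ norm at most $C\eta\sqrt d$.

\emph{Step 2: the divergence term.} We use time reversal, as in \cite{LZ}. Let $F_t(z)$ be a measurable matrix field, uniformly Lipschitz in $z$, with $\|F_t(z)\|\le1$. Then, for $q\ge2$,
\begin{equation}\label{e:LZ}
\Big\|\int_0^l\delta\dv F_t(x+\sqrt\delta B_t)\,\dd t\Big\|_q\le C_q\sqrt{\delta ld}.
\end{equation}
Indeed, for smooth $F$ the integral is $\sqrt\delta$ times the difference between the backward and forward It\^o integrals of $F_t(x+\sqrt\delta B_t)$ against $B$. The reversed process $B_{l-u}$ is a Brownian motion plus the drift $-B_{l-u}/(l-u)$. The difference therefore consists of two It\^o integrals and the term $\int_0^lF_tB_t\,t^{-1}\dd t$. Each has $L^q$ norm at most $C_q\sqrt{ld}$. Mollifying in $(t,z)$ gives the general case, because $B_t$ has a density.

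By Lemma \ref{l:tree}(ii) with $\tau_0=\delta$, the interval $[0,n\eta)$ splits into at most $C/\delta$ admissible time windows of length $h\le\delta$. It suffices to bound the integral of $\mathcal J$ over one window by $C\eta\delta\sqrt d$ in $L^p$. Condition on the past and shift the window to $[0,h)$. Since $\int_0^h|b|^2\delta^{-1}\dd t\le C$, the Girsanov density that removes the drift has second moment at most $C$. By the Cauchy--Schwarz inequality we may thus assume $\bar X_t=x+\sqrt\delta B_t$, provided we estimate in $L^{2p}$.

If the window lies in one period, the target is fixed and \eqref{e:LZ} gives the bound. Otherwise the window starts with a target update and $l:=m\eta<h$. Let $\mathcal G_t$ be the filtration of $B$. Put $\bar{\mathcal J}_t=\E[\mathcal J_t|\mathcal G_{t-l}]$ for $t\ge l$, and $\bar{\mathcal J}_t=0$ for $t<l$. Since $t-l<\ut\le t$, we can define
\[
\bar{\mathsf A}_t(z)=\E\,\mathsf A\big(z+\sqrt\delta(B_t-B_{t-l}),\,z+\sqrt\delta(B_{\ut}-B_{t-l})\big),\qquad t\ge l.
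\]
This field is Lipschitz and bounded by $C$. By \eqref{e:A}, the second argument contributes to $\dv\bar{\mathsf A}_t$ an average of the vectors $-\gamma\nabla^2Q\,\nabla Q_{\max}$, which have norm at most $K^2$. Hence, almost everywhere,
\[
|\bar{\mathcal J}_t-\delta w(t)\dv\bar{\mathsf A}_t(\bar X_{t-l})|\le K^2\eta\delta\qquad(t\ge l).
\]
By \eqref{e:LZ}, the integral of $\bar{\mathcal J}$ over any subinterval of length $l'$ has norm at most $C\eta\sqrt{\delta l'd}$.

Let $\Delta_i$ be the integral of $\mathcal J-\bar{\mathcal J}$ over $[il,(i+1)l)\cap[0,h)$. The last bound and \eqref{e:LZ}, applied conditionally on $\mathcal G_{il}$, give $\|\Delta_i\|_{2p}\le C\eta\sqrt{\delta ld}$. Each $\Delta_i$ is $\mathcal G_{(i+1)l}$-measurable, and $\E[\Delta_i|\mathcal G_{(i-1)l}]=0$ for $i\ge1$. We apply \eqref{e:burk} separately to the odd and the even $i\ge1$, and add $\Delta_0$ and the integral of $\bar{\mathcal J}$. This gives
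\[
\Big\|\int_0^h\mathcal J_t\,\dd t\Big\|_{2p}\le C\eta\sqrt{\delta hd}\le C\eta\delta\sqrt d,
\]
and \eqref{e:rho} is proved.

\emph{Step 3: freezing the noise.} Suppose $e_n=\eta\sum_{k<n}\phi_k+r_n$ with $|\phi_k|\le C(|e_k|+|e_{\kappa(k)}|)$. Gronwall's inequality gives $\max_{n\le T}\|e_n\|_p\le C\max_{n\le T}\|r_n\|_p$. We first apply this to $\theta_n-Y_n$ and $X_{n\eta}-Y_n$. Using \eqref{e:burk}, \eqref{e:rho}, \eqref{e:inc} and $\delta\le\lambda$, we get
\[
\|\theta_n-Y_n\|_p+\|X_t-Y_{\lfloor t/\eta\rfloor}\|_p\le C\sqrt\eta\,\nu\qquad(n\le T,\ t\le T\eta).
\]
We then apply it to the two differences in the lemma. The corresponding $r_n$ are
\[
\eta\sum_{k<n}\big[\xi(\omega_k;\theta_k,\theta_{\kappa(k)})-\xi(\omega_k;Y_k,Y_{\kappa(k)})\big]
\]
and
\[
\sqrt\eta\sum_{k<n}\int_{k\eta}^{(k+1)\eta}\big[\Gamma^{1/2}(X_t,X_{\ut})-\Gamma^{1/2}(Y_k,Y_{\kappa(k)})\big]\dd B_t^0-\rho_n .
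\]
By Lemma \ref{l:coef}, \eqref{e:burk} and \eqref{e:rho}, both have $L^p$ norm at most $C\eta\nu$. \qed

\section{Proof of Lemmas \ref{l:elliptic}--\ref{l:haar}}\label{a:coupling}
We use two standard facts. First, let $(Z_t)_{t_0\le t\le t_1}$ be continuous in $L^p$. Suppose that $\frac{\dd}{\dd t}\E\phi(Z_t)=\E\langle v_t,\nabla\phi(Z_t)\rangle$ on $(t_0,t_1)$ for all $\phi\in C_c^\infty$. Then \cite[Theorem 8.3.1]{AGS}, applied to the field $\E[v_t|Z_t]$, gives
\begin{equation}\label{e:BB}
W_p(Z_{t_0},Z_{t_1})\le\int_{t_0}^{t_1}\|v_t\|_p\,\dd t .
\end{equation}

Second, for a standard Gaussian vector $N$ put $L(u)=\exp(\langle u,N\rangle-|u|^2/2)$. Then $\E[L(u)\phi(N)]=\E\phi(N+u)$. In the Hermite expansion $L(u)=\sum_{k\ge0}h_k(u)$, the term $h_k(u)$ is homogeneous of degree $k$ in $u$ and is a polynomial of degree $k$ in $N$. Moreover
\[
h_0=1,\qquad h_1(u)=\langle u,N\rangle,\qquad \E[h_k(u)h_k(u')]=\langle u,u'\rangle^k/k!.
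\]
By hypercontractivity \cite{OD}, a polynomial $P$ of degree $k$ in independent signs and standard Gaussians satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$. Minkowski's inequality extends this to Euclidean coefficients. In particular
\begin{equation}\label{e:L}
\|L(u)-1-\langle u,N\rangle\|_p\le C|u|^2e^{C|u|^2}.
\end{equation}

\subsection{Proof of Lemma \ref{l:elliptic}}
Say that $Z\in L^p$ has \emph{defect} $v$ for a covariance matrix $\mathsf C$ if
\[
\E[Z\phi(Z)-\mathsf C\nabla\phi(Z)]=\E[v\phi(Z)]\qquad\text{for all }\phi\in C_c^1 .
\]
Let $\hat Z\sim\cN(0,\mathsf C)$ be independent of $(Z,v)$ and put $Z_t=Z\cos t+\hat Z\sin t$. Gaussian integration by parts shows that \eqref{e:BB} applies on $[0,\pi/2]$ with $v_t=-v\sin t$. Thus
\begin{equation}\label{e:defect}
W_p(Z,\hat Z)\le\|v\|_p .
\end{equation}

Write $n=|I|$, $\chi_k=\xi_k+\zeta_k$, $\Gamma_k=\Cov(\xi_k)$ and $N=n^{-1/2}\sum_{k\in I}\zeta_k$. Integration by parts in $N$ shows that $\sum_k(\xi_k-n^{-1/2}\Gamma_kN)$ is a defect of $S_I$ for $\Cov(S_I)$. Its $L^p$ norm is at most $Cn$, which suffices for bounded $n$.

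For large $n$, let $u_k=-n^{-1/2}\xi_k$. Then $\E[\xi_kL(u_k)\phi(S_I)]=\E[\xi_k\phi(S_I-\xi_k)]=0$. So another defect is
\[
v_I=-\sum_{k\in I}\xi_k\big(L(u_k)-1-\langle u_k,N\rangle\big)+n^{-1/2}\sum_{k\in I}(\xi_k\xi_k^\top-\Gamma_k)N .
\]
Recall that $|\xi_k|\le C(1+|\varepsilon_k|)$. By \eqref{e:L}, each term of the first sum has $L^p$ norm at most $C/n$ once $n$ exceeds a constant. Given the $\xi_k$, the second part has norm at most $Cn^{-1/2}\|\sum_k(\xi_k\xi_k^\top-\Gamma_k)\|_{\HS}$, and this is at most $C$ in $L^p$ by \eqref{e:burk}. Hence $S_I$ always has a defect $v_I$ with $\|v_I\|_p\le C$. By \eqref{e:defect}, $W_p(S_I,\hat S_I)\le C$.

Let $\mathsf C_i=\Cov(S_{I_i})$, $\mathsf C=\mathsf C_1+\mathsf C_2$ and $\mathsf C_*=\mathsf C_1\mathsf C^{-1}\mathsf C_2=\mathsf C_2\mathsf C^{-1}\mathsf C_1$. Then $U_I=\mathsf C_2\mathsf C^{-1}S_{I_1}-\mathsf C_1\mathsf C^{-1}S_{I_2}$ and $\Cov(U_I)=\mathsf C_*$. Put $v=\mathsf C_2\mathsf C^{-1}v_{I_1}-\mathsf C_1\mathsf C^{-1}v_{I_2}$; by \eqref{e:ell}, $\|v\|_p\le C$. Moving $(S_{I_1},S_{I_2})$ by $(e,-e)$ moves $U_I$ by $e$ and fixes $S_I$. The defect identities of the two independent children therefore give
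\[
\E\big[(U_I\phi(U_I)-\mathsf C_*\nabla\phi(U_I))\psi(S_I)\big]=\E[v\phi(U_I)\psi(S_I)],\qquad\phi,\psi\in C_c^1 .
\]
Using a countable dense set of $\phi$, we see that $U_I$ has defect $v$ for $\mathsf C_*$ conditionally on $S_I$, almost surely. We apply \eqref{e:defect} conditionally. The resulting $G$ has conditional law $\cN(0,\mathsf C_*)$, so it is independent of $S_I$. \qed

\subsection{Replacing signs by Gaussian variables}
Let $\sigma_i$ be independent symmetric signs and $\hat\sigma_i$ independent standard normal variables.

\begin{lemma}\label{l:signs}
Let $x_i$ be finitely many fixed vectors. Let $Z\sim\cN(0,\mathsf C_0)$ be independent of $(\sigma_i,\hat\sigma_i)$, with $\mathsf C_0$ invertible. With $\ell_i=\langle x_i,\mathsf C_0^{-1}x_i\rangle$,
\[
W_p\Big(Z+\sum_i\sigma_ix_i,\ Z+\sum_i\hat\sigma_ix_i\Big)\le C_p\Big(\sum_i|x_i|^2\ell_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
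By \eqref{e:burk}, deleting the terms with $\ell_i>1$ from both sums costs at most the right hand side. So assume $\ell_i\le1$ for all $i$. For $t\in(0,\pi/2)$ write $c=\cos t$ and $s=\sin t$, and put
\[
Z_t=Z+\sum_i(c\sigma_i+s\hat\sigma_i)x_i,\qquad \mathsf C_t=\mathsf C_0+s^2\sum_ix_ix_i^\top .
\]
The vector $N=\mathsf C_t^{-1/2}(Z+s\sum_i\hat\sigma_ix_i)$ is standard Gaussian. The vectors $u_i=c\,\mathsf C_t^{-1/2}x_i$ satisfy $|u_i|^2\le\ell_i$ and $\sum_iu_iu_i^\top\preceq s^{-2}\Id$. Since $c\,\E[\hat\sigma_i|N]=s\langle u_i,N\rangle$,
\[
\frac{\dd}{\dd t}\E\phi(Z_t)=-s\sum_i\E\big[(\sigma_i-\langle u_i,N\rangle)\langle x_i,\nabla\phi(Z_t)\rangle\big].
\]
Also $\E[\sigma_iL(-\sigma_iu_i)\nabla\phi(Z_t)]=\E[\sigma_i\nabla\phi(Z_t-c\sigma_ix_i)]=0$. We may therefore replace $\sigma_i$ above by $\sigma_i(1-L(-\sigma_iu_i))$. The Hermite term of degree one cancels, and \eqref{e:BB} applies with
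\[
v_t=-s\sum_{k\ge2}P_k,\qquad P_k=\sum_i(-\sigma_i)^{k+1}h_k(u_i)x_i .
\]
For even $k$ the summands of $P_k$ are orthogonal, so $k!\|P_k\|_2^2\le\sum_i|x_i|^2\ell_i^2$. For odd $k\ge3$,
\begin{align*}
k!\|P_k\|_2^2=\sum_{i,j}\langle x_i,x_j\rangle\langle u_i,u_j\rangle^k
&\le\sum_{i,j}|x_i||u_i|\,|x_j||u_j|\,\langle u_i,u_j\rangle^2\\
&\le\sum_i|x_i|^2|u_i|^2\sum_j\langle u_i,u_j\rangle^2\le s^{-2}\sum_i|x_i|^2\ell_i^2 .
\end{align*}
Hypercontractivity and the convergence of $\sum_k(p-1)^{(k+1)/2}/\sqrt{k!}$ finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{l:iid}}
Here the constants depend only on $p$. Consider finitely many disjoint pairs of indices $(i,i')$ and put
\[
x_i=\pi(\Xi_i-\Xi_{i'})=F_i\be_i,\qquad F_i=[\pi(\alpha_i-\alpha_{i'}),\ \pi\beta_i,\ -\pi\beta_{i'}],\qquad\be_i=(1,\varepsilon_i,\varepsilon_{i'})^\top .
\]
The $\be_i$ are independent of the $F_i$, and $\E\be_i\be_i^\top=\Id$. Let $\mathsf C=\sum_i\E F_iF_i^\top$. Steps 1--3 prove that
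\begin{equation}\label{e:sym}
\Big\|W_p\Big(\Law\Big(\sum_i\sigma_ix_i\,\Big|\,(x_i)\Big),\ \cN(0,\mathsf C)\Big)\Big\|_p\le C\sqrt d .
\end{equation}

Let $\Theta$ act on $\mathsf H_j$ as multiplication by $2^{-4j/3}$, so that $\tr\Theta\le Cd$. The $\mathsf H_j$ block of $\widetilde F_i=\Theta^{-1/2}F_i$ has squared Hilbert--Schmidt norm at most $6\cdot2^{-4j/3}$. Hence $\|F_i\|_{\HS}\le\|\widetilde F_i\|_{\HS}\le C$ and $F_iF_i^\top\preceq C\Theta$. Adding an independent $\cN(0,\Theta)$ vector moves a law by at most $C\sqrt d$. We do this to both laws in \eqref{e:sym}.

\emph{Step 1: ordering the pairs.} We use the elliptical potential argument known from linear bandits \cite{APS}. Condition on the $F_i$ and relabel the pairs greedily. Given $\Pi_n=\Id+\sum_{k\le n}\widetilde F_k\widetilde F_k^\top$, pair number $n+1$ maximises $\tr(\widetilde F_i^\top\Pi_n^{-1}\widetilde F_i)$ among the remaining pairs. Let $\mu_n$ be this maximum. The sequence $\mu_n$ is nonincreasing and bounded by $C$, and $\det\Pi_{n+1}\ge(1+\mu_n)\det\Pi_n$.

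Fischer's determinant inequality, the AM--GM inequality and $\ln(1+x)\le Cx^{4/9}$ give
\[
n\mu_n\le C\ln\det\Pi_n\le C\sum_j2^jd\,\ln\Big(1+\frac{6n2^{-4j/3}}{2^jd}\Big)\le Cd\Big(\frac nd\Big)^{4/9}\sum_j2^{-j/27}.
\]
Thus $\mu_n\le C(d/n)^{5/9}$.

\emph{Step 2: replacing the signs.} The ordering does not involve the $\be_i$, so they remain i.i.d. Put $y_k=\widetilde F_k\be_k$. For $i>n$,
\[
\ell_{i,n}:=\Big\langle x_i,\Big(\Theta+\sum_{k\le n}x_kx_k^\top\Big)^{-1}x_i\Big\rangle=\min_{t\in\R^n}\Big\{|t|^2+\Big|y_i-\sum_{k\le n}t_ky_k\Big|^2\Big\}.
\]
Choose $t_k=\langle\be_k,c_k\rangle$ with $c_k=\widetilde F_k^\top\Pi_n^{-1}y_i$. Then
\begin{gather*}
|\Pi_n^{-1}y_i|^2+\sum_{k\le n}|c_k|^2=\langle y_i,\Pi_n^{-1}y_i\rangle\le\mu_n|\be_i|^2,\\
y_i-\sum_{k\le n}t_ky_k=\Pi_n^{-1}y_i-\sum_{k\le n}\widetilde F_k(\be_k\be_k^\top-\Id)c_k .
\end{gather*}
Given $\be_i$, the last sum has independent centred terms. By \eqref{e:burk} we obtain $\|\ell_{i,n}\|_{2p}\le C\mu_n$.

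Now replace the signs by Gaussian variables, conditionally on the $F_i$ and $\be_i$. By \eqref{e:burk}, the first $d$ signs cost at most $C(\sum_{i\le d}|x_i|^2)^{1/2}$, which has $L^p$ norm at most $C\sqrt d$. For $n=d,2d,4d,\dots$, replace the signs with $n<i\le2n$ by means of Lemma \ref{l:signs}, with $\mathsf C_0=\Theta+\sum_{k\le n}x_kx_k^\top$. The later terms form a common independent summand. The cost of this group has $L^p$ norm at most
\[
C\Big(\sum_{n<i\le2n}\big\||x_i|\ell_{i,n}\big\|_p^2\Big)^{1/2}\le C\sqrt n\,\mu_n\le C\sqrt d\,(d/n)^{1/18}.
\]
These costs sum to at most $C\sqrt d$. We have reached the law $\cN(0,\bar{\mathsf C}+\Delta)$, where $\bar{\mathsf C}=\Theta+\mathsf C$ and $\Delta=\sum_ix_ix_i^\top-\mathsf C$.

\emph{Step 3: replacing the covariance.} For symmetric matrices define
\[
\mathsf L(P)=\int_0^\infty e^{-t\bar{\mathsf C}}Pe^{-t\bar{\mathsf C}}\dd t,\qquad\langle P,P'\rangle_\diamond=\tr(P\,\mathsf L(P')).
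\]
This is an inner product, and it is nonnegative on pairs of positive semidefinite matrices. We have $\bar{\mathsf C}\mathsf L(P)+\mathsf L(P)\bar{\mathsf C}=P$ and $\langle\Theta,\bar{\mathsf C}\rangle_\diamond=\frac12\tr\Theta$.

Given $\Delta$, take independent $Z\sim\cN(0,\bar{\mathsf C})$ and $Z'\sim\cN(0,\bar{\mathsf C}+\Delta)$, and put $Z_t=\sqrt{1-t}\,Z+\sqrt t\,Z'$. Then
\[
\frac{\dd}{\dd t}\E\phi(Z_t)=\frac12\E\tr(\Delta\nabla^2\phi(Z_t))=(1-t)^{-1/2}\,\E\langle\mathsf L(\Delta)Z,\nabla\phi(Z_t)\rangle .
\]
Since $\E|\mathsf L(\Delta)Z|^2=\frac12|\Delta|_\diamond^2$, \eqref{e:BB} gives $W_p(Z,Z')\le C|\Delta|_\diamond$.

Return to the original labels, in which the pairs are independent, and put $q_i=|F_iF_i^\top|_\diamond$. Since $x_ix_i^\top\preceq|\be_i|^2F_iF_i^\top$ and $F_iF_i^\top\preceq C\Theta\preceq C\bar{\mathsf C}$, positivity gives
\[
|x_ix_i^\top|_\diamond\le|\be_i|^2q_i,\qquad q_i^2\le C\langle\Theta,F_iF_i^\top\rangle_\diamond\le Cd,\qquad\sum_i\E q_i^2\le C\langle\Theta,\mathsf C\rangle_\diamond\le Cd .
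\]
Rosenthal's inequality yields $\E|\Delta|_\diamond^p\le C(\sum_i\E q_i^2)^{p/2}+C\sum_i\E q_i^p\le Cd^{p/2}$. This proves \eqref{e:sym}.

\emph{Step 4: swapping samples.} Fix $I$. Let $w(A)$ be the infimum of $\|\pi(U(A)-G)\|_p$ over couplings in which $G$ is centred Gaussian, has the covariance of $U(A)$ and is independent of $S_I$. It is finite, and $w(I\setminus A)=w(A)$ because $U(I\setminus A)=-U(A)$.

Suppose $|A|\le|I|/2$. Match the elements $i\in A$ with distinct elements $i'\in I\setminus A$, which form a set $A'$. Take a nearly optimal $G_2$ for $A\cup A'$, and signs $\sigma_i$ independent of $(\Xi,G_2)$. Exchange $\Xi_i$ and $\Xi_{i'}$ whenever $\sigma_i=-1$. The new sample has the same law as the old one and the same sum $S_I$. Its statistic $U(A)$ equals
\[
\frac12\sum_{i\in A}\sigma_i(\Xi_i-\Xi_{i'})+\frac12U(A\cup A'),
\]
and these two terms are uncorrelated.

Conditionally on $(\Xi,G_2)$, couple $\sum_i\sigma_i(\Xi_i-\Xi_{i'})$ with $G_1\sim\cN(0,2|A|\Cov(\Xi_1))$ so that their images under $\pi$ are optimally coupled. This is done by sampling each vector given its image. Then $G_1$ is independent of $(\Xi,G_2)$. So $(G_1+G_2)/2$ is Gaussian, has the required covariance and is independent of $S_I$. By \eqref{e:sym},
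\[
w(A)\le C\sqrt d+\tfrac12w(A\cup A').
\]
Taking the maximum over $A$ gives $\max_Aw(A)\le2C\sqrt d$, which proves the first assertion. For the second, fix $A$ and let $|I|\to\infty$. Then $U(A)\to S_A$ in $L^p$ by \eqref{e:burk}, and the covariances converge. \qed

\subsection{Proof of Lemma \ref{l:haar}}
For $I=[u,v)$ put $\varphi(n)=(\vartheta(n)-\vartheta(u))/(2|I|)$. Admissibility gives $\varphi(I)\subset[0,1)$, and $\varphi$ increases by at least $1/(2|I|)$ per step. The \emph{cells} of level $j$ are the level sets of $\lfloor2^j\varphi\rfloor$ in $I$. Let $\mathsf P_j$ average over these cells, and let $\mathsf P_{-1}=0$. For large $j$ all cells are singletons. Define
\[
\pi^I_je=2^{-j/3}(\mathsf P_j-\mathsf P_{j-1})e
\]
as an element of $L^2(I;\R^d)$ for the uniform probability on $I$. The range of $\pi_j^I$ has dimension at most $2^jd$. An element of $\mathcal K$ is bounded by $C$ and oscillates by at most $C\eta|I|2^{-j}\le C2^{-j}$ on a cell of level $j$. This gives the first bound.

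For $j\ge1$, the function $(\mathsf P_j-\mathsf P_{j-1})e$ sums to zero on every cell of level $j-1$. A partial sum therefore involves only a proper part of one such cell, which has at most $2^{2-j}|I|$ points. By the Cauchy--Schwarz inequality, this partial sum is at most $2^{1-j/6}|I||\pi_j^Ie|$. The same bound holds for $j=0$. Summing over $j$ gives the second bound. \qed

\section{Proof of Theorem \ref{t:lower}}
Fix $\psi\in C_c^\infty(\R)$ with $\psi(x)=x$ on $[-1,1]$. Both examples have one action and $V=0$. Superscripts denote coordinates.

(i) Replay always returns the same transition from $s$ to $s'$, with reward $0$. For $l\ge3$ let $\psi_l(x)=l\psi(x/l)$, $Q(s;\theta)=\psi_l(\theta^1)$ and $Q(s';\theta)=0$. Start from $\theta_0^1=1$. Then $\Gamma=0$, and $\theta^1$ is the Euler scheme of
\[
\dd X^1=-\mathsf b(X^1)\dd t+\sqrt\delta\,\dd B,\qquad\mathsf b=\psi_l\psi_l' .
\]
We drive both by the same scalar Brownian motion $B$. We have $\mathsf b(x)=x$ on $[-l,l]$, and $\mathsf b',\mathsf b''$ are bounded uniformly in $l$. Formula \eqref{e:ito} in dimension one and Gronwall's inequality give $\|X^1_{T\eta}-\theta_T^1\|_2\le C_1\eta$ with an absolute constant $C_1$. The same bound holds for the linear drift $\mathsf b(x)=x$.

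Since $1/2\le T\eta\le1$, the difference of the means for the linear drift is
\[
e^{-T\eta}-(1-\eta)^T\ge e^{-1}(1-e^{-\eta/4})\ge\eta/16 .
\]
On the event $\Omega_l=\{\sup_{t\le1}|B_t|\le l/e-1\}$, both linear processes stay in $[-l,l]$ and so coincide with the nonlinear ones. Hence
\[
W_1(X_{T\eta},\theta_T)\ge\E(X^1_{T\eta}-\theta^1_T)\ge\eta/16-2C_1\eta\,\mathbb P(\Omega_l^c)^{1/2}.
\]
This is at least $\eta/32$ when $l$ is a large absolute constant.

(ii) Replay picks a state $(i,\pm)$ uniformly, where $1\le i\le d$. The reward is $\pm1$ and the next state is $(i,0)$. Let $Q((i,\pm);\theta)=\gamma\psi(\theta^i)$, $Q((i,0);\theta)=\psi(\theta^i)$ and $\theta_0=0$. For $m=1$ and $\delta=0$, a step adds $\pm\gamma\eta\psi'(\theta^i)$ to the coordinate $\theta^i$. As $T\eta\le1$, the coordinates stay in $[-1,1]$, so $\theta_T\in\gamma\eta\mathbb Z^d$.

On the other hand, $b(x,x)=0$, $Y_k=0$, $f_k(z,z)=0$ and $\Gamma(0,0)=\gamma^2\Id/d$. Lemma \ref{l:reduce} with $\lambda=0$ shows that $X_{T\eta}$ is within $C\eta$ in $L^2$ of $\gamma\eta\sqrt{T/d}\,N$. Here $N\sim\cN(0,\Id)$ and $C$ is absolute. Since $T\ge d$, each coordinate of $\sqrt{T/d}\,N$ has expected distance from $\mathbb Z$ at least some absolute $c_0>0$. Using $|x|\ge d^{-1/2}\sum_i|x^i|$, we get
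\[
W_1(X_{T\eta},\theta_T)\ge\E\operatorname{dist}(X_{T\eta},\gamma\eta\mathbb Z^d)\ge\gamma c_0\eta\sqrt d-C\eta .
\]
This proves (ii) when $d$ exceeds an absolute constant. The remaining values of $d$ are covered by (i). \qed

\end{document}
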